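\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand*{\SSD}{{\scshape Superset-Si\-mul\-ta\-ne\-ous-Dipaths}\@\xspace}

\title{A Constant-Factor Approximation for Simultaneous $s$-$t$ Dipaths\\ with a Bounded Number of Forbidden Links per Commodity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given a digraph with nonnegative arc costs, two terminals $s$ and $t$, and any number of color classes of arcs, each of which omits at most $w$ arcs.
The task is to buy a cheapest arc set that contains an $s$-$t$ dipath in every color.
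This is the directed bulk-robust shortest path problem with failure scenarios of size at most $w$.

We give a deterministic polynomial-time $2^{O(w^2)}$-approximation algorithm.
The ratio depends neither on the size of the digraph nor on the number of colors.
Exponential dependence on $w$ is necessary: for every fixed $w\ge 14$, approximation within $2^{\gamma w}$ is NP-hard, even in acyclic digraphs, where $\gamma>0$ is an absolute constant.
The algorithm rests on a structure theorem.
The inclusion-wise minimal $s$-$t$ cuts of size at most $w$ in any digraph can be split into $2^{O(w^2)}$ classes, each of which consists of minimum cuts after suitable arcs are added.
\end{abstract}
\bigskip

\section{Introduction}

The users of a network often differ only slightly in what they may use.
One truck is too heavy for two bridges, another is too tall for a tunnel, and every other road is open to both.
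Reliability planning leads to the same situation, since each foreseeable incident disables a few links and the network has to work in all of these cases.
Each restriction is small, but there may be very many different ones.

Kakimura, Madarasi, Matuschke, and Varga~\cite{KMMV} model restricted link usage by \emph{color classes}, one for each commodity.
We study the following problem from their paper, with nonnegative costs so that approximation ratios are meaningful.

\medskip
\noindent {\bf \SSD} \\
\textit{Input:} a digraph $D=(V,A)$, color classes $A_1,\ldots,A_k\subseteq A$, distinct terminals $s,t\in V$, and costs $c\colon A\to\R_+$.\\
\textit{Problem:} minimize $c(A')$ over the sets $A'\subseteq A$ for which every $A'\cap A_i$ contains an $s$-$t$ dipath.
\medskip

Parallel arcs are allowed and costs are rational.
We assume that every $A_i$ contains an $s$-$t$ dipath, as otherwise there is no solution.
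An instance has \emph{width at most $w$} if
\[
|A\setminus A_i|\le w \qquad\text{for all } i\in\{1,\ldots,k\}.
\]
Throughout, $w$ is a positive integer.
Arcs of no color can be deleted without increasing the width.

The tractable cases found in~\cite{KMMV} have few colors, few arcs shared between colors, or laminar color classes.
Bounded width implies none of these.
Almost all arcs may be shared, the classes may cross, and their number may be of order $|A|^w$.
In this paper, we show that the width alone bounds the approximation ratio.

\subsection{Previous work}

Taking a shortest dipath in each color gives a $k$-approximation.
Kakimura et al.~\cite{KMMV} rule out the ratio $(1-\varepsilon)\ln k$ in directed acyclic graphs (DAGs) unless $\mathrm P=\mathrm{NP}$.
Khodaverdian, Weitz, Wu, and Yosef~\cite{KWWY}, who study an equivalent problem on temporal graphs, show that the ratio $k-\varepsilon$ is NP-hard to achieve for every fixed $k\ge2$.
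Both reductions produce instances of unbounded width.

If $A\setminus A_i$ is read as a set of links that fail together, we obtain the \emph{bulk-robust} shortest path problem of Adjiashvili, Stiller, and Zenklusen~\cite{ASZ}.
For undirected graphs on $n$ vertices, they give an $O(\log n)$-approximation for fixed $w$ and a $13$-approximation for $w=2$.
They also give evidence that, for some variants, the ratio cannot be subexponential in $w$.
Adjiashvili~\cite{Adj} obtains a constant ratio for fixed $w$ in undirected planar graphs.
Chekuri and Jain~\cite{CJ} obtain a ratio polynomial in $w$ and $\log n$ in undirected graphs, even with many terminal pairs.
For digraphs, an $O(w)$-approximation is known when the scenarios are \emph{all} sets of at most $w$ arcs from a given set of vulnerable arcs~\cite{AHMS}.
For arbitrary scenarios of arbitrary fixed width in digraphs, we are not aware of an earlier constant, or even polylogarithmic, ratio.

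Like several of these algorithms, ours repeatedly repairs small cuts of a partial solution.
In a connected undirected graph, deleting a minimal cut leaves exactly two components, and one new path between them repairs the cut.
In a digraph there is also a third region, whose vertices are not reachable from $s$ and do not reach $t$.
A repair may have to pass through this region many times, using arcs that are forbidden for other colors.
This is the main difficulty.

We overcome it with \emph{flow-augmentation}, an idea of Kim, Kratsch, Pilipczuk, and Wahlstr\"om~\cite{KKPW} from parameterized complexity: add arcs so that a given minimal cut becomes a minimum cut.
Their deterministic construction covers all minimal cuts of size at most $w$ with $2^{O(w^4\log w)}(\log n)^{O(w^3)}$ sets of added arcs.
A constant ratio requires a bound that does not depend on $n$, and we prove one directly.
Our proof uses the anti-isolation lemma of Marx, as presented by Pilipczuk and Wahlstr\"om~\cite{PW}.

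Our hardness proof adapts two known devices.
Laekhanukit~\cite{Lae} splits a label cover instance into induced matchings, and Liao, Chen, Laekhanukit, and Zhang~\cite{LCLZ} select among these matchings with a tree.

\subsection{Our contributions}

Table~\ref{table:summary} lists our results.

\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Setting (width at most $w$) & Result & \\
\midrule
digraphs & $2^{O(w^2)}$-approximation & Thm.~\ref{thm:main}\\
DAGs, fixed $w\ge14$ & NP-hard to approximate within $2^{\gamma w}$ & Thm.~\ref{thm:hard}\\
forbidden links and vertices & $2^{O(w^2)}$-approximation & Cor.~\ref{cor:vertices}\\
$r$ arc-disjoint dipaths per color, $r$ fixed & $2^{O((w+r)^2)}$-approximation & Cor.~\ref{cor:higher}\\
\bottomrule
\end{tabular}
\caption{Results for one terminal pair, nonnegative costs, and any number of colors.}
\label{table:summary}
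\end{table}

The main result is a deterministic $2^{O(w^2)}$-approximation algorithm for \SSD on instances of width at most $w$; see Theorem~\ref{thm:main}.
It runs in polynomial time even if $w$ is part of the input, and its guarantee holds against the natural flow relaxation.
Thus every fixed width admits a constant ratio.
Unless $\mathrm P=\mathrm{NP}$, this constant must grow exponentially with $w$, even if the degree of the running time may depend on $w$; see Theorem~\ref{thm:hard}.
We do not close the gap between $2^{\Omega(w)}$ and $2^{O(w^2)}$.

The algorithm is based on Theorem~\ref{thm:partition}, which splits any family of minimal cuts of size at most $w$ into $2^{O(w^2)}$ classes that can each be turned into minimum cuts.
Unlike the algorithm of~\cite{KKPW}, our construction takes the family as an explicit list.
Applying the theorem from both terminals, we obtain classes in which no cut has an arc in the third region of another.
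Such a class can be repaired with at most $w^2$ shortest path computations, however many cuts it contains.

\section{Hardness results}

We first show that the ratio has to be exponential in the width.

\begin{thm}\label{thm:hard}
There is a constant $\gamma>0$ with the following property.
For every fixed $w\ge14$, it is NP-hard to approximate \SSD within $2^{\gamma w}$ on instances of width at most $w$, even in DAGs.
\end{thm}
\begin{proof}
An instance of \textsc{LabelCover} consists of a simple bipartite graph $(L\cup R,E)$, a label set for each vertex, and a set of allowed label pairs for each edge.
A labeling satisfies an edge if the labels of its ends form an allowed pair.
The PCP theorem and parallel repetition give a constant $\alpha>0$ such that the following holds for every fixed integer $r\ge1$~\cite{Feige,Raz}.
On instances of maximum degree at most $5^r$ with label sets of size at most $7^r$, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $2^{-\alpha r}$ fraction of them.

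Let $r=\lfloor (w-4)/10\rfloor$ and $h=5r+1$.
Two edges conflict if they share an end or if an edge joins an end of one to an end of the other.
Every edge conflicts with fewer than $2\cdot 25^r\le 2^h$ others.
So we can greedily partition $E$ into $2^h$ induced matchings, some of which may be empty.

We construct a DAG as follows.
For each vertex $v\in L\cup R$ and each label $a$ of $v$, take an arc $e_{v,a}$ with two new ends and with cost $\deg(v)$.
All other arcs have cost $0$.
For each edge $uv$ with $u\in L$ and each allowed pair $(a,b)$, add an arc from the head of $e_{u,a}$ to the tail of $e_{v,b}$.
For each matching $\{u_1v_1,\ldots,u_mv_m\}$ of the partition, where $u_i\in L$, add two new dipaths $(p_0,\ldots,p_{m+1})$ and $(q_0,\ldots,q_{m+1})$.
For $1\le i\le m$, add arcs from $p_i$ to the tails of all arcs $e_{u_i,a}$, and from the heads of all arcs $e_{v_i,b}$ to $q_i$.
Finally, add two complete binary trees of depth $h$.
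The first is directed away from its root $s$, and its leaves are the vertices $p_0$ of the matchings.
The second is directed towards its root $t$, and its leaves are the vertices $q_{m+1}$.

There is one color for each edge of $E$.
For the $i$-th edge $u_iv_i$ of a matching, the color class consists of all arcs except
\begin{itemize}
\item the $h$ tree arcs that branch off the dipath from $s$ to the vertex $p_0$ of this matching,
\item the $h$ tree arcs that join the dipath from its vertex $q_{m+1}$ to $t$, and
\item its arcs $p_ip_{i+1}$ and $q_{i-1}q_i$.
\end{itemize}
The width is $2h+2=10r+4\le w$.

An $s$-$t$ dipath of this color leaves $(p_0,\ldots,p_{m+1})$ at some $p_j$ with $j\le i$, and enters $(q_0,\ldots,q_{m+1})$ at some $q_{j'}$ with $j'\ge i$.
In between, it uses two arcs $e_{u_j,a}$ and $e_{v_{j'},b}$, where $u_jv_{j'}\in E$ and $(a,b)$ is allowed.
The matching is induced, so $j=j'=i$.
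Conversely, every allowed pair of $u_iv_i$ yields such a dipath.
Hence, once the arcs of cost $0$ are bought, a solution is a choice of label sets $\Lambda_v$ such that $\Lambda_u\times\Lambda_v$ contains an allowed pair for every edge $uv$.
Its cost is $\sum_{uv\in E}(|\Lambda_u|+|\Lambda_v|)$.

If all edges can be satisfied, there is a solution of cost $2|E|$.
Given a solution of cost $2K|E|$, choose the label of each $v$ uniformly and independently from $\Lambda_v$.
The edge $uv$ is satisfied with probability at least
\[
\frac1{|\Lambda_u||\Lambda_v|}\ge\frac4{(|\Lambda_u|+|\Lambda_v|)^2}.
\]
By convexity, the expected fraction of satisfied edges is at least $1/K^2$.
Thus $K\ge2^{\alpha r/2}$ in the second case of the \textsc{LabelCover} problem.
Since $r\ge w/23$, we can take $\gamma=\alpha/50$.
\end{proof}

\section{Approximable cases}

In this section, we prove the structure theorem for minimal cuts, use it to round the flow relaxation, and then extend the algorithm to some related problems.

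\subsection{Classes of minimal cuts}

Let $H$ be a digraph with terminals $s$ and $t$.
A \emph{cut} is an arc set that meets every $s$-$t$ dipath, and it is \emph{minimal} if none of its proper subsets is a cut.
The minimum size of a cut is denoted by $\lambda(H)$.
For an arc set $F$, let $S(F)$ be the set of vertices reachable from $s$ in $H-F$, and let $T(F)$ be the set of vertices from which $t$ is reachable in $H-F$.
If $F$ is a cut, these sets are disjoint.
A cut $F$ is minimal if and only if each of its arcs goes from $S(F)$ to $T(F)$.
In this case, $F$ is exactly the set of arcs leaving $S(F)$.

An \emph{extension} of $H$ is a digraph obtained by adding arcs.
It \emph{respects} a minimal cut $F$ if no new arc leaves $S(F)$.
Then $S(F)$ stays the same and $T(F)$ can only grow, so $F$ is a minimal cut of the extension as well.

We need the following known lemma, whose short proof we recall.
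Put $\beta=(w+1)4^{w+1}$.

\begin{lem}[anti-isolation, see~\cite{PW}]\label{lem:anti}
Let $y_1,\ldots,y_N$ be vertices and let $F_1,\ldots,F_N$ be arc sets of size at most $w$ such that $y_j\in S(F_i)$ if and only if $i=j$.
Then $N\le\beta$.
The same holds with $T$ in place of $S$.
\end{lem}
\begin{proof}
Add a vertex $z$ and the arcs $y_1z,\ldots,y_Nz$.
We use the standard bound on important cuts~\cite[Chapter~8]{Book}.
It gives a family of at most $4^{w+1}$ cuts separating $s$ from $z$, each of size at most $w+1$, such that for every $s$-$z$ cut $Z$ of size at most $w+1$, some member $Z'$ satisfies $S(Z')\supseteq S(Z)$.
Apply this to $Z=F_i\cup\{y_iz\}$.
Then $y_i\in S(Z')$, so $y_iz\in Z'$.
The members of the family contain at most $\beta$ arcs in total, so $N\le\beta$.
For the last statement, reverse all arcs and exchange $s$ and $t$.
\end{proof}

The next lemma is the main step.
Put $g=w^2+w(2\beta+1)(2w+1)\beta^2$, so that $g=2^{O(w)}$.

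\begin{lem}\label{lem:step}
Let $\cF$ be a list of minimal cuts of $H$ with $\lambda(H)<|F|\le w$ for all $F\in\cF$.
In polynomial time, one can partition $\cF$ into at most $g$ classes and find for each class an extension $H^+$ that respects all its members and satisfies $\lambda(H^+)>\lambda(H)$.
\end{lem}
\begin{proof}
We may assume that $\cF$ is nonempty.
Then $\lambda=\lambda(H)$ is positive, since otherwise the empty set is the only minimal cut.
Fix arc-disjoint $s$-$t$ dipaths $P_1,\ldots,P_\lambda$, and let $R$ be the residual digraph obtained from $H$ by reversing their arcs.

A \emph{relay} for a class of cuts is a sequence $(u_1,v_1),\ldots,(u_m,v_m)$ of vertex pairs such that
\begin{itemize}
\item[(a)] $R$ contains a $u_j$-$v_j$ dipath for every $j$, and
\item[(b)] for every cut $F$ of the class, there is an index $j$ with $u_1,\ldots,u_j\in S(F)$ and $v_j,\ldots,v_m\notin S(F)$.
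\end{itemize}
Given a relay, add the arcs
\[
su_1,\ v_1u_2,\ \ldots,\ v_{m-1}u_m,\ v_mt
\]
to $H$, omitting loops.
By~(a), the residual digraph now contains an $s$-$t$ walk, so the maximum flow value increases.
By~(b), for each cut $F$ of the class, every new arc has its head in $S(F)$ or its tail outside $S(F)$.
So the extension respects $F$.
It therefore suffices to partition $\cF$ into at most $g$ classes that have relays.

\medskip
\noindent\textit{Cuts with exactly one arc on each $P_a$.}
For such a cut $F$, each $P_a$ leaves $S(F)$ only once, so its vertices in $S(F)$ form an initial segment.
As $|F|>\lambda$, some arc $f\in F$ lies on none of $P_1,\ldots,P_\lambda$.
By minimality, there is an $s$-$t$ dipath $Q$ through $f$ that stays in $S(F)$ before $f$ and in $T(F)$ after $f$.
Among the vertices of $Q$ that lie on $P_1\cup\dots\cup P_\lambda$, let $u_F$ be the last one in $S(F)$ and let $v_F$ be the first one in $T(F)$.
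The part of $Q$ from $u_F$ to $v_F$ uses no arc of $P_1,\ldots,P_\lambda$, so it is a dipath of $R$.

Choose indices $a,b$ with $u_F\in V(P_a)$ and $v_F\in V(P_b)$, and classify $F$ by $(a,b)$.
Within one class, say that $(u',v')$ \emph{dominates} $(u,v)$ if $u'$ is not after $u$ on $P_a$ and $v'$ is not before $v$ on $P_b$.
List the distinct pairs $(u_F,v_F)$ that no other such pair dominates, ordered by their first vertices along $P_a$.
Their second vertices then appear in the same order along $P_b$.
For a cut $F$ of the class, condition~(b) holds at any listed pair that dominates $(u_F,v_F)$, because $S(F)$ meets $P_a$ and $P_b$ in initial segments.
Thus the list is a relay.
This case uses at most $w^2$ classes.

\medskip
\noindent\textit{The remaining cuts.}
Assign each remaining cut to a dipath $P_a$ that contains at least two of its arcs.
Fix $P=P_a$, and let $\cG_1$ be the set of cuts assigned to it.
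The \emph{span} $I(F)$ of $F\in\cG_1$ is the part of $P$ from the head of the first arc of $F$ on $P$ to the tail of the last one.
We picture $P$ from left to right and use two properties of spans.
\begin{itemize}
\item[(i)] The left end of $I(F)$ is in $T(F)$, and its right end is in $S(F)$.
\item[(ii)] The vertices of $P$ before $I(F)$ are in $S(F)$, and those after $I(F)$ are in $T(F)$.
\end{itemize}
The first follows from minimality, and the second by walking along $P$.

For $r\ge1$, let $\cG_{r+1}$ consist of those $F\in\cG_r$ for which $I(F)$ contains $2w$ pairwise vertex-disjoint spans of members of $\cG_r$.

\begin{claim}\label{cl:depth}
The set $\cG_{2\beta+2}$ is empty.
\end{claim}
\begin{proof}
For any $F\in\cG_1$, the dipath $P$ leaves $S(F)$ at most $w$ times and enters it at most $w-1$ times.
Among any $2w$ disjoint spans, one therefore lies entirely outside $S(F)$ or entirely inside $S(F)$.
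In the latter case it is disjoint from $T(F)$.

Suppose that $F_1\in\cG_{2\beta+2}$.
Applying this observation repeatedly, we obtain cuts $F_i\in\cG_{2\beta+3-i}$ with
\[
I(F_1)\supseteq I(F_2)\supseteq\dots\supseteq I(F_{2\beta+2})
\]
such that, for each $i\le2\beta+1$, the span $I(F_{i+1})$ is disjoint from $S(F_i)$ or from $T(F_i)$.
One of the two alternatives holds for at least $\beta+1$ indices.

Suppose that it is the first.
For these indices, let $y_i$ be the right end of $I(F_i)$, so $y_i\in S(F_i)$ by~(i).
Take two of the indices, $i<j$.
Since $y_j$ lies in $I(F_{i+1})$, we have $y_j\notin S(F_i)$.
The vertex $y_i$ is not in $I(F_{i+1})$, so it comes after $I(F_{i+1})$, and hence after $I(F_j)$.
By~(ii), we get $y_i\notin S(F_j)$.
This contradicts Lemma~\ref{lem:anti}.

For the second alternative, use the left ends and the sets $T(F_i)$ in the same way.
\end{proof}

By Claim~\ref{cl:depth}, the \emph{layers} $\cG_r\setminus\cG_{r+1}$ partition $\cG_1$ into at most $2\beta+1$ parts.
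Fix a layer.
None of its spans contains $2w$ disjoint spans of the same layer.

We divide the layer greedily into \emph{groups}.
In step $i$, among the cuts not yet grouped, choose one whose span $J_i$ has the leftmost right end, and call this end $z_i$.
Group $i$ consists of all cuts not yet grouped whose spans contain $z_i$.
All spans that remain after this step lie strictly after $z_i$.
In particular, $J_1,J_2,\ldots$ are disjoint and appear in this order.
If $z_{i+2w}$ exists, every span of group $i$ ends before it, since otherwise that span would contain $J_{i+1},\ldots,J_{i+2w}$.
Consequently,
\begin{equation}\label{eq:apart}
\text{if } i'\ge i+2w+1, \text{ then every span of group } i \text{ lies strictly before every span of group } i'.
\end{equation}

By~(i), the set of right ends of the spans of group $i$ meets $S(F)$ for every cut $F$ of the group.
Let $U_i$ be an inclusion-wise minimal subset with this property.
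For each $u\in U_i$, minimality gives a cut $F$ with $U_i\cap S(F)=\{u\}$.
Hence $|U_i|\le\beta$ by Lemma~\ref{lem:anti}.
In the same way, we find a set $W_i$ of at most $\beta$ left ends of spans of the group that meets $T(F)$ for every cut $F$ of the group.
Number the elements of each $U_i$ and each $W_i$ arbitrarily.

For a cut $F$ of group $i$, choose $p$ and $q$ such that the $p$-th element of $U_i$ is in $S(F)$ and the $q$-th element of $W_i$ is in $T(F)$.
Classify the cuts of the layer by the triple
\[
\big(i\bmod(2w+1),\ p,\ q\big).
\]
Fix one class.
For each group $i$ that has a member in the class, in increasing order of $i$, list the pair $(u,v)$ formed by the $p$-th element of $U_i$ and the $q$-th element of $W_i$.
We show that this list is a relay.

The vertex $v$ is not after $z_i$ and $u$ is not before $z_i$, so the reverse of $P$ leads from $u$ to $v$.
This proves~(a).
Now let $F$ be a cut of the class, and let $(u,v)$ be the pair of its group.
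Then $u\in S(F)$ and $v\notin S(F)$.
By~\eqref{eq:apart}, the vertices of all earlier pairs lie before $I(F)$, and those of all later pairs lie after $I(F)$.
So~(b) follows from~(ii).

Over all choices of $P_a$ and all layers, this case uses at most $w(2\beta+1)(2w+1)\beta^2$ classes.
The layers, the groups, and the sets $U_i$ and $W_i$ can all be computed greedily.
A cut with an inclusion-wise minimal span in $\cG_r$ is not in $\cG_{r+1}$, so at most $|\cF|$ layers have to be computed.
As we construct only the nonempty classes, the running time is polynomial.
\end{proof}

Iterating the lemma gives the structure theorem.
Put $\chi=(g+1)^w$, so that $\chi=2^{O(w^2)}$.

\begin{thm}\label{thm:partition}
Every family $\cF$ of minimal $s$-$t$ cuts of size at most $w$ in a digraph $H$ can be partitioned into at most $\chi$ classes with the following property.
For each class, there is an extension of $H$ that respects all members of the class and in which all of them are minimum cuts.
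If $\cF$ is given as a list, then the classes and the extensions can be found in polynomial time.
\end{thm}
\begin{proof}
We may assume that $\cF$ is nonempty, so $d=w-\lambda(H)\ge0$.
We show by induction on $d$ that $(g+1)^d$ classes suffice.
The cuts of size $\lambda(H)$ form one class, with $H$ itself as the extension.
If $d=0$, there are no other cuts.
Otherwise, apply Lemma~\ref{lem:step} to the other cuts, and apply the induction hypothesis to each resulting class in its extension.
Since $S(F)$ never changes, the final extension for a cut $F$ respects $F$ as an extension of $H$.
The number of classes is at most $1+g(g+1)^{d-1}\le(g+1)^d$.

The depth of the recursion is at most the size of the largest cut in $\cF$.
Each level has at most $|\cF|$ nonempty classes, and each step adds at most $|\cF|+1$ arcs.
Hence the running time is polynomial.
\end{proof}

\subsection{The approximation algorithm}

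For a vector $x\in\R_+^A$, we write $c(x)=\sum_{e\in A}c(e)x(e)$.
We begin with a kind of demand that can be rounded without any loss.

\begin{lem}\label{lem:nested}
Let $(S_1,T_1),\ldots,(S_m,T_m)$ be pairs of disjoint vertex sets in a digraph with nonnegative costs $c$ and capacities $y$.
Suppose that the sets $S_i$ are totally ordered by inclusion, that the sets $T_i$ are totally ordered by inclusion, and that for each $i$ separately there is a flow of value $1$ from $S_i$ to $T_i$.
Then one can find in polynomial time an arc set of cost at most $c(y)$ that contains a dipath from $S_i$ to $T_i$ for every $i$.
\end{lem}
\begin{proof}
If $S_j\subseteq S_i$ and $T_j\subseteq T_i$ for some $j\ne i$, then pair $i$ can be discarded.
After doing so repeatedly and renumbering, we have $S_1\subset\dots\subset S_m$ and $T_1\supset\dots\supset T_m$.
Add new vertices $r_0,\ldots,r_m$.
For each $i$, add arcs of cost $0$ and capacity $1$ from $r_{i-1}$ to all vertices of $S_i$, and from all vertices of $T_i$ to $r_i$.

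Let $U$ be a vertex set containing $r_0$ but not $r_m$, and choose $i$ with $r_{i-1}\in U$ and $r_i\notin U$.
Either a new arc leaves $U$, or $U$ contains $S_i$ and is disjoint from $T_i$.
In both cases, the arcs leaving $U$ have total capacity at least $1$.
So there is an $r_0$-$r_m$ flow of value $1$, and its cost is at most $c(y)$.
Hence a shortest $r_0$-$r_m$ dipath $Q$ costs at most $c(y)$.

We return the original arcs of $Q$.
Given $i$, let $r_q$ be the first new vertex on $Q$ with $q\ge i$, and let $r_p$ be the previous new vertex on $Q$, so that $p<i$.
Between them, $Q$ follows original arcs from $S_{p+1}\subseteq S_i$ to $T_q\subseteq T_i$.
\end{proof}

Next, we show how to repair arbitrarily many small cuts of a partial solution at once.

\begin{lem}\label{lem:repair}
Let $D=(V,A)$ have nonnegative costs, and let $B\subseteq A$ contain an $s$-$t$ dipath.
Let $\cF$ be a list of minimal cuts of $H=(V,B)$ of size at most $w$.
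Let $x\in\R_+^A$ be such that, for every $F\in\cF$, the digraph $D-F$ with capacities $x$ admits an $s$-$t$ flow of value $1$.
Then one can find in polynomial time a set $Y\subseteq A$ with $c(Y)\le w^4\chi^2c(x)$ such that $(B\cup Y)\setminus F$ contains an $s$-$t$ dipath for every $F\in\cF$.
\end{lem}
\begin{proof}
The sets $S(F)$ and $T(F)$ always refer to $H$.
Apply Theorem~\ref{thm:partition} to $H$, and apply it again to the reverse of $H$ with $s$ and $t$ exchanged.
In the second application, $T(F)$ takes the role of $S(F)$.
The common refinement of the two partitions has at most $\chi^2$ classes.
It suffices to repair one such class $\cG$ at cost at most $w^4c(x)$.
Let $X$ be the union of the cuts in $\cG$.

The members of $\cG$ are minimum cuts of the extension given by the first application, so they have a common size $\lambda$ with $1\le\lambda\le w$.
Take arc-disjoint $s$-$t$ dipaths $P_1,\ldots,P_\lambda$ in this extension.
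Each $F\in\cG$ consists of exactly one arc from each $P_a$.
As the extension respects $F$, the vertices of $P_a$ in $S(F)$ are precisely those up to the tail of this arc.

\begin{claim}\label{cl:sides}
For every $F\in\cG$, each arc of $X\setminus F$ has both ends in $S(F)$ or both ends in $T(F)$.
\end{claim}
\begin{proof}
Let $F'\in\cG$ and $d=|F\setminus F'|=|F'\setminus F|$.
For an arc $e$ of the symmetric difference of $F$ and $F'$, let $F_e$ be the one of these two cuts that does not contain $e$.
Call $e$ \emph{early} if both its ends are in $S(F_e)$, and \emph{late} if both its ends are in $T(F_e)$.

The two cuts have different arcs on exactly $d$ of the dipaths $P_a$.
On each of these dipaths, the first of the two arcs is early.
So at least $d$ arcs are early.
The same argument in the extension of the reverse digraph shows that at least $d$ arcs are late.
No arc is both early and late, and the symmetric difference has $2d$ arcs.
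Hence every arc of $F'\setminus F$ is early or late.
\end{proof}

For $F\in\cG$, let $S_a(F)$ be the set of vertices reachable from $V(P_a)\cap S(F)$ in $H-X$.
For fixed $a$, these sets are totally ordered by inclusion, because the sets $V(P_a)\cap S(F)$ are initial segments of $P_a$.
Moreover,
\[
S(F)=S_1(F)\cup\dots\cup S_\lambda(F).
\]
Indeed, $S_a(F)\subseteq S(F)$ holds because $F\subseteq X$.
Conversely, take a dipath from $s$ to a vertex $v$ in $H-F$, and consider its last vertex that lies on some $P_a$.
This vertex is in $S(F)$.
The rest of the dipath avoids $X$, since the head of every arc of $X$ lies on one of $P_1,\ldots,P_\lambda$.
So $v\in S_a(F)$.

Symmetrically, the second extension gives $T(F)=T_1(F)\cup\dots\cup T_\lambda(F)$, where for each fixed $b$ the sets $T_b(F)$ are totally ordered by inclusion.

For each $F\in\cG$, decompose a unit $s$-$t$ flow of $D-F$ into dipaths, discarding cycles.
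Each dipath has a subpath from $S(F)$ to $T(F)$ with no inner vertex in $S(F)\cup T(F)$.
This subpath avoids $F$, and it avoids $X\setminus F$ by Claim~\ref{cl:sides}.
So it lies in $D-X$.
For some pair $(a,b)$, the subpaths from $S_a(F)$ to $T_b(F)$ carry at least $1/\lambda^2$ units of flow.
Assign $F$ to one such pair.

For each $(a,b)$, apply Lemma~\ref{lem:nested} in $D-X$, with capacities $\lambda^2x$, to the pairs $(S_a(F),T_b(F))$ of the cuts assigned to $(a,b)$.
The total cost is at most $\lambda^4c(x)$.
For every $F\in\cG$, we obtain a dipath from $S(F)$ to $T(F)$ that avoids $X$, and therefore avoids $F$.
Together with arcs of $B\setminus F$, it connects $s$ to $t$.
\end{proof}

We can now prove the main result.
The \emph{flow relaxation} of \SSD asks for a vector $x\in\R_+^A$ minimizing $c(x)$ such that, for each color $i$, the digraph $(V,A_i)$ with capacities $x$ admits an $s$-$t$ flow of value $1$.
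This is a linear program of polynomial size, and its optimum is at most the cost of any feasible solution.

\begin{thm}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given an instance of \SSD with nonnegative costs and width at most $w$, finds a feasible solution whose cost is at most $2^{O(w^2)}$ times the optimum of the flow relaxation.
\end{thm}
\begin{proof}
Compute an optimal solution $x$ of the relaxation.
Let $B$ be the arc set of a shortest $s$-$t$ dipath of $D$, so $c(B)\le c(x)$.
While $B$ is infeasible, perform the following round.
For every color $i$ for which $B\cap A_i$ contains no $s$-$t$ dipath, the set $B\setminus A_i$ is a cut of $(V,B)$.
Choose a minimal cut $F_i\subseteq B\setminus A_i$.
It is nonempty, it has at most $w$ arcs, and the flow of color $i$ avoids it.
Apply Lemma~\ref{lem:repair} to the list of these cuts, and add the resulting set $Y$ to $B$.

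After this round, $F_i$ is no longer a cut of $(V,B)$.
Since $B$ only grows, the same set is never chosen again.
The set $A\setminus A_i$ has at most $2^w-1$ nonempty subsets, and color $i$ takes part in every round until it is satisfied.
Hence there are at most $2^w-1$ rounds, and the final cost is at most
\[
\big(1+(2^w-1)w^4\chi^2\big)\,c(x)=2^{O(w^2)}c(x).
\]
Every round adds an arc to $B$, so the number of rounds is also at most $|A|$.
Each round handles at most $k$ cuts, and so the total running time is polynomial.
\end{proof}

\subsection{Further variants}

Since Theorem~\ref{thm:main} holds for all digraphs, standard gadgets extend it to other kinds of restrictions.

\begin{cor}\label{cor:vertices}
Consider a directed or undirected graph with nonnegative link costs in which each commodity is forbidden to use at most $w$ links and nonterminal vertices in total.
A cheapest link set containing a permitted $s$-$t$ path for every commodity can be approximated within $2^{O(w^2)}$ in polynomial time.
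\end{cor}
\begin{proof}
Replace each undirected edge $uv$ by a new arc $ab$ of the same cost, together with arcs $ua$, $va$, $bu$, $bv$ of cost $0$.
Forbidding the edge corresponds to forbidding $ab$.
Then split each original nonterminal vertex into an entry copy and an exit copy, joined by an arc of cost $0$.
Forbidding the vertex corresponds to forbidding this arc.
The resulting instance is equivalent and has width at most $w$.
\end{proof}

The ratio does not depend on the number of colors, so we may also introduce a separate color for every failure that a solution has to survive.

\begin{cor}\label{cor:higher}
In digraphs with nonnegative costs, the following ratios can be achieved in polynomial time.
\begin{itemize}
\item[(a)] For fixed $r$ and width at most $w$, the ratio $2^{O((w+r)^2)}$ for finding a cheapest arc set that contains $r$ arc-disjoint $s$-$t$ dipaths in every color.
\item[(b)] For fixed $w$, the ratio $2^{O(w^2)}$ for finding a cheapest $A'\subseteq A$ such that, for every set $F$ of at most $w$ arcs, $A'\setminus F$ contains an $s$-$t$ dipath whenever $A\setminus F$ does.
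\end{itemize}
\end{cor}
\begin{proof}
For~(a), replace each $A_i$ by the classes $A_i\setminus Z$ for all $Z\subseteq A_i$ with $|Z|\le r-1$.
By Menger's theorem, the new instance is equivalent, and its width is at most $w+r-1$.
For~(b), take the class $A\setminus F$ for every set $F$ of at most $w$ arcs that is not a cut of $D$.
In both cases there are polynomially many colors, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
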